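# Farthest-Point Clustering of Solid Data and the Sphere Packing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved fast Gauss transform subdivides space by farthest-point clustering, whose radius is at most twice the optimum. We determine what becomes of this factor when the data fill a $d$-dimensional region and the number of clusters tends to infinity. It drops to at most $\kappa_d=2(\delta_d/\theta_d)^{1/d}$, where $\delta_d$ and $\theta_d$ are the optimal sphere packing and covering densities. This is $\sqrt3$ in the plane and less than $1.33$ in all sufficiently high dimensions. We decide whether the bound is sharp in dimensions $1,2,3,8,24$, where $\delta_d$ is known. It is sharp in dimensions $1,2,8,24$, because the algorithm can reproduce the densest lattice at every scale. In dimensions $8$ and $24$ our examples use suitable tie-breaking, and are flat tori or bodies with added outliers. The bound is not sharp in dimension $3$. In high dimensions it is sharp up to $1+O(\log d/d)$, on a suitable flat torus, if farthest points are chosen with a relative slack of that order. We also give a rectangle on which two initial points lead to radii in the ratio $3:2$ for arbitrarily large numbers of clusters.

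## 1. Introduction.

The fast Gauss transform [8] sums Gaussians by grouping the sources into cells and replacing each group by one expansion. Yang, Duraiswami and Gumerov [19] improved it in higher dimensions, partly by replacing the uniform boxes with the cells of Gonzalez's farthest-point algorithm [7]. The radius of these cells enters their error bound, and the number of cells determines the storage. Their guarantee for the subdivision is

$$r_k\le 2R_k, \tag{1.1}$$

where $r_k$ is the radius after $k$ centers have been chosen and $R_k$ is the optimal radius.

The proof of (1.1) uses only the triangle inequality. The experiments in [19], however, use many points spread through a square or a cube, and the authors observe that for such large samples the first center hardly matters. This suggests a question. *What is the true approximation factor of farthest-point clustering on data that fill a region, and does the algorithm forget its initial point?*

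An upper bound is easy to find, since the centers form a sphere packing and the optimal solution is a sphere covering. The real issue is whether a greedy rule, which must always take the deepest hole, can ever assemble a densest packing. In this paper we show that it can in dimensions $1,2,8$ and $24$, and that it cannot in dimension $3$. With a small slack in the rule it nearly can in all high dimensions. The planar construction also shows that the initial point need not be forgotten.

Section 2 recalls the algorithm, earlier work, and the facts about packings that we use. Section 3 proves the upper bound and the results on sharpness. Section 4 gives exact numerical examples, including the effect of the initial point. Section 5 concludes.

## 2. Clustering, Packing and Covering.

### 2.1. Farthest-Point Clustering.

Let $P$ be a compact data set. A *traversal* of $P$ starts at any $x_1\in P$ and repeatedly picks a point $x_{k+1}\in P$ attaining

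$$r_k=\max_{x\in P}\operatorname{dist}(x,\{x_1,\dots,x_k\}).$$

An *$\eta$-traversal* may pick any point at distance at least $r_k/(1+\eta)$. Such relaxed rules are used in fast implementations [5]. The radii do not increase, so

$$|x_i-x_l|\ge r_k/(1+\eta),\qquad 1\le i<l\le k+1. \tag{2.1}$$

We write $R_k=R_k(P)$ for the least radius of $k$ balls, with arbitrary centers, that cover $P$.

A *region* is either a compact set in $\mathbb R^d$ with positive volume and boundary of volume zero, or a flat torus $\mathbb R^d/\Gamma$. The torus corresponds to periodic boundary conditions. For a region $\Omega$, let $\rho_k^\eta(\Omega)$ be the supremum of $r_k/R_k$ over all $\eta$-traversals of $\Omega$. The quantity we study is

$$A_d=\sup_\Omega\ \limsup_{k\to\infty}\rho_k^0(\Omega).$$

For arbitrary data the factor in (1.1) is tight, and even in the Euclidean plane a factor below $1.822$ is NP-hard to achieve [6]. The work closest to ours is that of Pronzato and Zhigljavsky [15]. They study the same greedy rule on compact subsets of $\mathbb R^d$, with the factor $2$, and describe its regular patterns in the cubes of dimensions $2$ and $4$. Wilson [18] compares the algorithm on a data set and on a dense subset, again with the factor $2$. Bondarenko, Hardin and Saff [1] use the quotient of packing and covering densities to bound mesh ratios, and our upper bound is the same kind of comparison. As far as we know, its sharpness for the greedy rule has not been considered.

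### 2.2. Packings and Coverings.

Let $\omega_d$ be the volume of the unit ball. Let $\delta_d$ be the largest density of a packing of $\mathbb R^d$ by equal balls, and $\theta_d\ge1$ the smallest density of a covering. A set is *$s$-separated* if distinct points are at least $s$ apart. For a region $\Omega$ of volume $|\Omega|$, let $M(s)$ be the largest size of an $s$-separated subset. It is classical [13] that, as $s\to0$ and $k\to\infty$,

$$M(s)\sim\frac{\delta_d|\Omega|}{\omega_d(s/2)^d},\qquad R_k\sim\left(\frac{\theta_d|\Omega|}{\omega_d k}\right)^{1/d}. \tag{2.2}$$

The packing density is attained by $\mathbb Z$ for $d=1$, the hexagonal lattice for $d=2$, the face-centered cubic lattice for $d=3$ [9], $E_8$ for $d=8$ [17], and the Leech lattice for $d=24$ [3]. We also use $\theta_2=2\pi/\sqrt{27}$, $\theta_3>1.43$ and $\theta_d=O(d\log d)$ [16], and $\delta_d\le2^{-(0.599+o(1))d}$ [11].

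For a lattice $L$ we denote the minimum distance by $\lambda(L)$ and the covering radius by $\mu(L)$. A point at distance $\mu(L)$ from $L$ is a *deep hole*. A deep hole lies in the convex hull of its nearest lattice points, since otherwise it could be moved farther from all of them.

## 3. The Approximation Factor on Solid Data.

### 3.1. A bound below two.

Put $\kappa_d=2(\delta_d/\theta_d)^{1/d}$.

**THEOREM 3.1.** *For every region $\Omega$ and every $\eta\ge0$,*

$$\limsup_{k\to\infty}\rho_k^\eta(\Omega)\le(1+\eta)\kappa_d.$$

*In particular $A_d\le\kappa_d$. Moreover, if $P\subset[0,1]^d$ is finite and every point of the cube is within $\epsilon$ of $P$, then every traversal of $P$ satisfies*

$$r_k\le\kappa_d(1+r_k)\,(R_k(P)+\epsilon),\qquad 1\le k<\#P. \tag{3.1}$$

*Proof.* By (2.1), $k\le M(r_k/(1+\eta))$. The first assertion follows from (2.2).

For the second, translating the centers by $(1+r_k)\mathbb Z^d$ gives an $r_k$-separated set in $\mathbb R^d$. Hence $k\omega_d(r_k/2)^d\le\delta_d(1+r_k)^d$. The optimal balls, enlarged by $\epsilon$, cover the cube, and their translates by $\mathbb Z^d$ cover $\mathbb R^d$. Hence $k\omega_d(R_k(P)+\epsilon)^d\ge\theta_d$. Dividing gives (3.1). ∎

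Lower bounds also pass to finite data. The beginning $x_1,\dots,x_{k+1}$ of a traversal of $\Omega$ begins a traversal of every finite $P\subset\Omega$ containing these points. The radius $r_k$ is unchanged, and $R_k(P)\le R_k(\Omega)$.

Table 3.1 lists the constants and the results of the next three subsections. The lower bounds $\sqrt2$ come from using $E_8$ and the Leech lattice as coverings.

**TABLE 3.1.** *The bound $\kappa_d$ and its sharpness.*

| $d$ | $\delta_d$ | $\kappa_d$ | $A_d=\kappa_d$? |
|---|---|---|---|
| 1 | $1$ | $2$ | yes |
| 2 | $\pi/\sqrt{12}$ | $\sqrt3$ | yes |
| 3 | $\pi/\sqrt{18}$ | less than $1.61$ | no |
| 8 | $\pi^4/384$ | between $\sqrt2$ and $1.69$ | yes |
| 24 | $\pi^{12}/12!$ | between $\sqrt2$ and $1.55$ | yes |
| large | at most $2^{-(0.599+o(1))d}$ | less than $1.33$ | open; see section 3.5 |

### 3.2. Self-Reproducing Lattices.

Call a lattice $L$ *self-reproducing* if there is a linear similarity $\varphi$, of ratio $c\le1/\sqrt2$, such that

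$$L\subset\varphi L,\qquad \mu(L)=c\,\lambda(L).$$

For $j\in\mathbb Z$ put $L_j=\varphi^jL$, $\lambda_j=\lambda(L_j)$ and $\mu_j=\mu(L_j)$. Then

$$L_j\subset L_{j+1},\qquad \mu_j=\lambda_{j+1}=c\lambda_j. \tag{3.2}$$

Thus every point of $L_{j+1}\setminus L_j$ is a deep hole of $L_j$. It remains at distance $\mu_j$ from the chosen points while the other points of $L_{j+1}$ are inserted.

**LEMMA 3.2.** *The lattice $\mathbb Z$, the hexagonal lattice, $E_8$ and the Leech lattice are self-reproducing.*

*Proof.* For $\mathbb Z$, divide by $2$. The hexagonal lattice is $\mathbb Z[e^{2\pi i/3}]$ and has $\mu=\lambda/\sqrt3$, so we divide by $\sqrt{-3}$. This is the refinement used in $\sqrt3$-subdivision of meshes [12].

Both $E_8$ and the Leech lattice have $\mu=\lambda/\sqrt2$, and both have an orthogonal automorphism $J$ with $J^2=-1$ [4]. Then $J^T=-J$, so $(1+J)^T(1+J)=2$. Since $(1+J)L\subset L$, we may take $\varphi=(1+J)^{-1}$. ∎

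**LEMMA 3.3.** *Let $L$ be self-reproducing. Suppose that the points of $L_j\cap\Omega$, in some order, begin a traversal of $\Omega$, and that*

$$\operatorname{dist}(x,L_j\cap\Omega)\le\mu_j\qquad\text{for all }x\in\Omega. \tag{3.3}$$

*Then the traversal may continue with the remaining points of $L_{j+1}\cap\Omega$ in any order. Each of them is chosen at radius $\lambda_{j+1}$.*

*Proof.* By (3.3), no point is farther than $\mu_j=\lambda_{j+1}$ from the centers. An unchosen point of $L_{j+1}$ is at least that far from all of them. ∎

**THEOREM 3.4.** *For $d\in\{1,2,8,24\}$ we have $A_d=\kappa_d$. More precisely, let $L$ be the lattice of Lemma 3.2. A single traversal satisfies $\limsup_k r_k/R_k=\kappa_d$ on the torus $\mathbb R^d/L$. The same holds on $[0,1]$ for $d=1$, and on $[0,1]\times[0,\sqrt3]$ for $d=2$.*

*Proof.* Suppose that $L_0\cap\Omega$ begins a traversal and (3.3) holds for all $j\ge0$. By Lemma 3.3, listing the sets $L_j\cap\Omega$ level by level gives a traversal. Put $N_j=\#(L_j\cap\Omega)$. Since $L$ is a densest packing,

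$$N_j\sim\frac{\delta_d|\Omega|}{\omega_d(\lambda_j/2)^d}.$$

For $k=N_j-1$ and large $j$ we have $r_k=\lambda_j$. By (2.2), $r_k/R_k\to\kappa_d$ along these $k$.

The two suppositions are immediate for the torus, where $L_0$ is a single point. They are also immediate for the interval, started at $0$.

For the rectangle, scale $L$ so that, with $m=3^i$,

$$L_{2i}=\tfrac1m\{(a,b\sqrt3):a\equiv b\bmod2\},\qquad L_{2i+1}=\tfrac1m\{(a,b/\sqrt3):a\equiv b\bmod2\}. \tag{3.4}$$

The set $L_0\cap\Omega$ consists of two opposite corners, which begin a traversal. For $j\ge0$, the lattice $L_j$ is invariant under reflection in the four sides. Folding the plane onto $\Omega$ by these reflections does not increase distances, and it maps $L_j$ into $L_j\cap\Omega$. Therefore

$$\operatorname{dist}(x,L_j\cap\Omega)=\operatorname{dist}(x,L_j),\qquad x\in\Omega, \tag{3.5}$$

which gives (3.3). ∎

### 3.3. Removing the Periodic Boundary Conditions.

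The folding argument is not available for $E_8$ or the Leech lattice. Instead we add outliers, which guide the early steps of the algorithm. Covering these outliers requires further outliers at coarser levels, so the difficulty is to show that the process stops.

**THEOREM 3.5.** *Let $d\in\{1,2,8,24\}$, and let $K\subset\mathbb R^d$ be any region.*

1. *There is a countable set $Z$ such that $K\cup Z$ is a region having a traversal with $\limsup_k r_k/R_k=\kappa_d$.*
2. *For each $\epsilon>0$ there is a finite set $Z$ such that $K\cup Z$ has a traversal with $\limsup_k r_k/R_k\ge\kappa_d-\epsilon$.*

*Proof.* For $x\in\mathbb R^d$ and $i\in\mathbb Z$, define a *parent* $\pi_i(x)\in L_i$. If $|x|\le\mu_i$, take $\pi_i(x)=0$. Otherwise take a point of least norm among the points of $L_i$ nearest to $x$. In both cases $|x-\pi_i(x)|\le\mu_i$.

We claim that if $y\in L_j$, $i<j$ and $z=\pi_i(y)\ne0$, then

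$$|z|/\lambda_i<|y|/\lambda_j. \tag{3.6}$$

Note that $|y|>\mu_i$. If $i\le j-2$, then $|z|\le|y|+\mu_i<2|y|$ and $\lambda_i\ge2\lambda_j$, which proves (3.6). If $i=j-1$, then either $z=y$ or $y$ is a deep hole of $L_i$. In the latter case $y$ lies in the convex hull of its nearest points, so one of them, $z'$, satisfies $(z'-y)\cdot y\le0$. In either case

$$|z|^2\le|y|^2+\mu_i^2<2|y|^2.$$

Since $\lambda_i^2\ge2\lambda_j^2$, this proves (3.6).

Let $Z_i$ consist of all points $\pi_{i_m}\circ\cdots\circ\pi_{i_1}(x)$ with $x\in K$, $m\ge1$ and $i_1>\dots>i_m=i$. Every point of $Z_i$ is within

$$\sum_{l\ge i}\mu_l=\frac{\mu_i}{1-c}$$

of $K$. Hence each $Z_i$ is finite, and $K$ together with all $Z_i$, $i\ge0$, lies in a ball $B(0,b)$.

We next show that $Z_i=\{0\}$ for all sufficiently negative $i$. A chain of parents first reaches a negative level $l$ from a point of $B(0,b)$. If the resulting point $y$ is nonzero, then $\mu_l<b$ and $|y|<2b$. So only finitely many pairs $(l,y)$ with $y\ne0$ arise in this way. Each pair has only finitely many nonzero parents at coarser levels. The numbers $|y|/\lambda_l$, for $y\in L_l$, form a locally finite set independent of $l$. By (3.6), chains of nonzero parents starting from our pairs therefore have bounded length. Altogether only finitely many nonzero pairs occur at negative levels, as required.

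Put $\Omega=K\cup\bigcup_iZ_i$. The added points accumulate only in $K$, so $\Omega$ is a region of volume $|K|$. Condition (3.3) holds at every level $i$. Indeed, a point of $K$, or of $Z_j$ with $j>i$, has its parent in $Z_i$, while a point of $Z_j$ with $j\le i$ belongs to $L_i$. For sufficiently negative $i$ we have $L_i\cap\Omega=\{0\}$. Starting at $0$, the proof of Theorem 3.4 gives part 1.

For part 2, keep only the finite set $Z=\bigcup_{i\le j_0}Z_i$, where $j_0$ is large. Condition (3.3) still holds for $i\le j_0$. We may thus begin with $L_{j_0}\cap(K\cup Z)$. Define

$$K(t)=\{x\in K:\operatorname{dist}(x,\mathbb R^d\setminus K)\ge t\},\qquad t_{j_0}=0,\quad t_{j+1}=t_j+\mu_j+\mu_{j+1}.$$

For each $j\ge j_0$ we reach a stage at which the radius is at most $\mu_j$ and the centers in $K(t_j)$ are exactly the points of $L_j\cap K(t_j)$. This holds for $j=j_0$.

Given stage $j$, every unchosen point of $L_{j+1}\cap K(t_j+\mu_j)$ is at least $\mu_j$ from all centers. We choose all these points, each at radius $\lambda_{j+1}$. We then continue in any way until the radius is at most $\mu_{j+1}$. None of these further centers lies in $K(t_{j+1})$, because every point there is already within $\mu_{j+1}$ of a center. This is stage $j+1$.

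All $t_j+\mu_j$ are at most $t=2\mu_{j_0}/(1-c)$. For large $j$, the Voronoi cells of the points of $L_j\cap K(t)$ cover $K(2t)$. Counting these points and using (2.2) gives

$$\limsup_k r_k/R_k\ge\kappa_d\,\bigl(|K(2t)|/|K|\bigr)^{1/d}.$$

The right side tends to $\kappa_d$ as $j_0\to\infty$. ∎

### 3.4. Three Dimensions.

Consider the packing formed by a traversal at radius $1$. Slightly earlier, the centers were more than $1$ apart and already covered the region with a radius close to $1$. We show that the densest three-dimensional packings have no subset with these two properties.

A *close packing* is a stack of triangular layers of side $1$, each resting in the holes of the previous one. Consecutive layers are $h=\sqrt{2/3}$ apart, and the slab between them is tiled by regular tetrahedra and octahedra.

**LEMMA 3.6.** *Let $S$ be a subset of a close packing with no two points at distance $1$. Then some point of $\mathbb R^3$ is farther than $1.02$ from $S$.*

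*Proof.* Suppose not. Fix two consecutive layers and an octahedron between them, centered at the origin. In suitable coordinates both layers lie in

$$2^{-1/2}\{z\in\mathbb Z^3:z_1+z_2+z_3\text{ odd}\},$$

and the vertices of the octahedron are $\pm e_i/\sqrt2$.

For a vertex $v$, consider $p=-v/2$. The distance from $p$ to $v$ is $3/(2\sqrt2)>1.06$. The points $(\pm1,\pm1,\pm1)/\sqrt2$ are at least as far from $p$. All remaining points of the two layers, other than the vertices, have norm at least $\sqrt{5/2}$ and are farther still. The point $p$ is at height $h/4$ from the middle of the slab, so every other layer is at distance at least $5h/4>1.02$.

Hence $S$ contains a vertex other than $v$. Since $v$ was arbitrary, $S$ contains two vertices of each octahedron in the slab. They must be opposite, so exactly one lies in each layer. Each site belongs to three of these octahedra, and there is one octahedron per site of a layer. Averaging over large parallelograms shows that $S$ contains one third of the sites of each layer.

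Now consider the tetrahedra with base in the lower layer and apex in the upper one. On average they contain $3\cdot\frac13+\frac13=\frac43$ points of $S$. But a tetrahedron contains at most one, a contradiction. ∎

We need the local form of the Kepler conjecture proved by Hales with Ferguson [9, Theorems 1.5–1.7], which we rescale to unit separation. A $1$-separated set is *saturated* if no point can be added to it. There are a compact space $\mathcal D$ of local configurations, called decomposition stars, and a continuous function $F:\mathcal D\to\mathbb R$. Each point $v$ of a saturated set $X$ has a star $D(v)\in\mathcal D$, which records the positions of the nearby points relative to $v$. The following hold.

- **(H1)** If $V(v)$ is the Voronoi cell of $v$, then $\sum_{v\in X\cap B}\bigl(F(D(v))-|V(v)|\bigr)\le Ct^2$ for all balls $B$ of radius $t\ge1$. We allow $C$ to depend on $X$.
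- **(H2)** We have $F\ge1/\sqrt2$. Equality holds only if the center has twelve neighbors at distance $1$, in the face-centered cubic or the hexagonal close-packed pattern.

In addition, a nonempty packing in which every point has one of these two patterns is a close packing [10, §1.3].

**THEOREM 3.7.** $A_3<\kappa_3$.

*Proof.* Suppose $A_3=\kappa_3$. For each $n$ there is then a region $\Omega_n$ on which traversals achieve $r_k/R_k\ge\kappa_3-1/n$ for arbitrarily large $k$. Take such a traversal and rescale so that $r_k=1$. Continue it until the radius is less than $1$, and call the set of centers $X_n$. It is $1$-separated. If $\Omega_n$ is a torus, lift everything to $\mathbb R^3$ when considering balls below.

Since $k$ may be as large as we wish, (2.2) lets us arrange that $X_n$ has at least $\sqrt2-o(1)$ points per unit volume of $\Omega_n$. This is the density of a close packing. We may also arrange that the $(3n+1)$-neighborhood of $\partial\Omega_n$ has volume $o(|\Omega_n|)$. Averaging over positions gives a ball $B_n$ of radius $n$, whose concentric double lies in $\Omega_n$, with

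$$\#(X_n\cap B_n)\ge(\sqrt2-o(1))|B_n|.$$

Place copies of the portions of $X_n$ in the doubled balls far apart, and extend their union to one saturated set. No point is added near any $B_n$, because all points there are at distance less than $1$ from $X_n$. The Voronoi cells of $X_n\cap B_n$ have total volume at most $|B_n|+O(n^2)$. By (H1), the mean of $F(D(v))$ over $X_n\cap B_n$ is at most $1/\sqrt2+o(1)$.

Fix $\epsilon>0$. By (H2) and compactness, all but a vanishing fraction of these points have twelve neighbors within $\epsilon$ of one of the two patterns. The number of centers in any ball of fixed radius is bounded. A diagonal choice therefore gives $v_n\in X_n\cap B_n$ such that a subsequence of $X_n-v_n$ converges locally to a packing $X$ in which every point has one of the two patterns. Thus $X$ is a close packing.

Let $S_n\subset X_n$ be the centers present when the radius first becomes at most $1.02$. This set is $1.02$-separated, and every point of $\Omega_n$ is within $1.02$ of it. Along a further subsequence, $S_n-v_n$ converges locally to a $1.02$-separated set $S\subset X$. Every point of $\mathbb R^3$ is within $1.02$ of $S$, contradicting Lemma 3.6. ∎

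### 3.5. High Dimensions.

In high dimensions the densest packings are unknown. Nevertheless, a small slack lets the algorithm reach them, whatever they are. We use nested lattices whose minimum distance and covering radius nearly agree; single lattices of this kind go back to Butler [2]. Such a lattice leaves almost all of space near the maximal distance, so almost all of a densest packing can be inserted next.

**THEOREM 3.8.** *Let $d$ be sufficiently large and $\eta=7(\log d)/d$. There is a flat torus $\Omega$ such that*

$$(1-2/d)^{1/d}\kappa_d\le\liminf_k\rho_k^\eta(\Omega)\le\limsup_k\rho_k^\eta(\Omega)\le(1+\eta)\kappa_d.$$

*Consequently the worst asymptotic factor for $\eta$-traversals, over all regions, is*

$$2\delta_d^{1/d}\bigl(1+O(\log d/d)\bigr).$$

*It tends to $1$ if and only if $\delta_d=2^{-d+o(d)}$.*

*Proof.* For a lattice of covolume $\omega_da^d$, call $a$ its effective radius. Consider a Haar-random lattice of fixed covolume. By Siegel's mean value theorem [16], its minimum distance is less than $d^{-2/d}a$ with probability at most $d^{-2}$. By the theorem of Ordentlich, Regev and Weiss [14, Theorem 1.2], its covering density exceeds $d^4$ with probability exponentially small in $d$.

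Take a Haar-random lattice $L_0$ and a uniformly random complete flag in the $\mathbb F_2$-space $(\frac12L_0)/L_0$. This gives

$$L_0\subset L_1\subset\dots\subset L_d=\tfrac12L_0,$$

with every index equal to $2$. Each $L_j$ has an $SL_d(\mathbb R)$-invariant law, so it is Haar-random with its own covolume. By a union bound we can fix a flag for which

$$\lambda(L_j)\ge d^{-2/d}a_j,\qquad \mu(L_j)\le d^{4/d}a_j, \tag{3.7}$$

where $a_j=2^{-j/d}a_0$ is the effective radius. Setting $L_{j+d}=\frac12L_j$ extends (3.7) to all $j\ge0$.

Let $\Omega=\mathbb R^d/L_0$. Since

$$\mu(L_j)/\lambda(L_{j+1})\le(2d^6)^{1/d}\le1+\eta,$$

listing the lattices level by level is an $\eta$-traversal.

Given a large $k$, define $s$ and choose $j$ by

$$s^d=\left(1-\frac2d\right)\frac{2^d\delta_d|\Omega|}{\omega_dk},\qquad \frac1{2d}<\left(\frac{s}{a_j}\right)^d\le\frac1d.$$

By (2.2), $\Omega$ contains an $s$-separated set of $(1+o(1))k/(1-2/d)$ points. The balls of radius $s$ about $L_j$ occupy at most a fraction $1/d$ of $\Omega$. So some translate of this set has at least a fraction $1-1/d$ of its points outside those balls. For large $k$, these are more than $k+1$ points.

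Follow the lattices through $L_j$, and then list the surviving points. Each is at least $s$ from all earlier centers, and

$$\mu(L_j)/s\le(2d^5)^{1/d}\le1+\eta.$$

This is the beginning of an $\eta$-traversal with $r_k\ge s$. The lower bound now follows from (2.2), and the upper bound from Theorem 3.1. Finally, $\theta_d^{1/d}=1+O(\log d/d)$. ∎

## 4. Numerical examples.

The values in this section are exact evaluations, rounded for display.

The first example concerns the initial point. Let $\Omega=[0,1]\times[0,\sqrt3]$. Write $r_k$ for the radii of a traversal from a corner, and $r_k'$ for those of a traversal from the center.

**THEOREM 4.1.** *Neither sequence depends on how ties are broken. For every $k\ge4$, the ratio $r_k'/r_k$ is either $3/2$ or $\sqrt3/2$, and each value occurs infinitely often. For fixed $k$, these radii are the limits of the radii on any finite samples of $\Omega$ that become dense, provided the initial points tend to the corner and the center respectively.*

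*Proof.* We use the lattices (3.4), for which $\lambda_j=2\cdot3^{-j/2}$. From the corner $0$, the next point is necessarily the opposite corner. The deep holes of $L_j$ are exactly the points of $L_{j+1}\setminus L_j$. By (3.5), every traversal therefore lists the sets $L_j\cap\Omega$ level by level.

From the center, the next four points are necessarily the corners, which gives $\frac12L_0\cap\Omega$. The lattices $\frac12L_j$ are also invariant under the four reflections, so the same argument applies to them.

Let $N_j$ and $N_j'$ count the points of $L_j$ and $\frac12L_j$ in $\Omega$. With $m=3^i$,

$$N_{2i}=\frac{(m+1)^2}2,\qquad N_{2i+1}=\frac{(m+1)(3m+1)}2,$$

$$N'_{2i}=\frac{(2m+1)^2+1}2,\qquad N'_{2i+1}=\frac{(2m+1)(6m+1)+1}2.$$

Hence $N_{j+1}<N_j'<N_{j+2}$ for all $j\ge0$. For $N_{j+1}\le k<N_{j+2}$ we have $r_k=\lambda_{j+2}$. In this range $r_k'=\lambda_j/2$ if $k<N_j'$, and $r_k'=\lambda_{j+1}/2$ otherwise. The two ratios follow.

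For finite samples, every subsequential limit of the first $k+1$ centers begins a traversal of $\Omega$, by continuity of the distance functions. Its radii are determined by its initial point, so the sample radii converge. ∎

Table 4.1 shows some values. The last column is the lower bound $R_k\ge\sqrt{2/(3k)}$, obtained by tiling the plane with the rectangle and using $\theta_2$. With $64$ clusters, the number displayed in [19, Figure 3.2], starting at the center gives a radius $50\%$ larger than starting at a corner.

**TABLE 4.1.** *Radii on the $1\times\sqrt3$ rectangle.*

| $k$ | corner start | center start | lower bound on $R_k$ |
|---|---|---|---|
| 49 | 0.2222 | 0.1925 | 0.1166 |
| 64 | 0.1283 | 0.1925 | 0.1021 |
| 139 | 0.1283 | 0.1111 | 0.0693 |
| 180 | 0.0741 | 0.1111 | 0.0609 |

The second example concerns the stopping rule of [19], which runs the traversal until the radius is below a prescribed value $r$. The resulting centers are $r$-separated. By (2.2), their number is at most $\kappa_d^d+o(1)$ times the minimum needed, as $r\to0$. In the plane this factor is $3$.

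The traversals of Theorem 3.4 attain the factor at $r=\lambda_j$. For slightly larger $r$ they stop one level earlier. The number of expansions to be stored therefore jumps, asymptotically, by the index $[L_j:L_{j-1}]=c^{-d}$. This index is $3$ in the plane, $16$ in dimension $8$, and $4096$ in dimension $24$.

## 5. Conclusions.

On data that fill a region, the asymptotic approximation factor of farthest-point clustering is at most $2(\delta_d/\theta_d)^{1/d}$. We have shown that this is the exact worst case in dimensions $1,2,8$ and $24$, and that it is not in dimension $3$. For traversals with slack $7(\log d)/d$, determining the worst factor to within $1+o(1)$ is equivalent to determining the exponential order of the sphere packing density.

We have not determined $A_3$, nor whether exact traversals come close to the bound in high dimensions. We also do not know whether a convex body attains the bound in dimensions $8$ and $24$. Our extremal traversals start from special points. They rule out a general theorem that the initial point is forgotten, but leave open whether this happens for almost every initial point when $d\ge2$.

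## References

[1] A. V. Bondarenko, D. P. Hardin, and E. B. Saff, *Mesh ratios for best-packing and limits of minimal energy configurations*, Acta Math. Hungar., 142 (2014).

[2] G. J. Butler, *Simultaneous packing and covering in Euclidean space*, Proc. London Math. Soc., 25 (1972).

[3] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, and M. Viazovska, *The sphere packing problem in dimension 24*, Ann. of Math., 185 (2017).

[4] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed., Springer, 1999.

[5] D. Eppstein, S. Har-Peled, and A. Sidiropoulos, *Approximate greedy clustering and distance selection for graph metrics*, J. Comput. Geom., 11 (2020).

[6] T. Feder and D. Greene, *Optimal algorithms for approximate clustering*, in Proc. 20th ACM STOC, 1988.

[7] T. Gonzalez, *Clustering to minimize the maximum intercluster distance*, Theoret. Comput. Sci., 38 (1985).

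[8] L. Greengard and J. Strain, *The fast Gauss transform*, SIAM J. Sci. Statist. Comput., 12 (1991).

[9] T. C. Hales, *A proof of the Kepler conjecture*, Ann. of Math., 162 (2005).

[10] T. C. Hales, *Dense Sphere Packings: A Blueprint for Formal Proofs*, Cambridge University Press, 2012.

[11] G. A. Kabatiansky and V. I. Levenshtein, *Bounds for packings on a sphere and in space*, Problems Inform. Transmission, 14 (1978).

[12] L. Kobbelt, *$\sqrt3$-subdivision*, in Proc. SIGGRAPH, 2000.

[13] A. N. Kolmogorov and V. M. Tikhomirov, *$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14 (1959).

[14] O. Ordentlich, O. Regev, and B. Weiss, *New bounds on the density of lattice coverings*, J. Amer. Math. Soc., 35 (2022).

[15] L. Pronzato and A. Zhigljavsky, *Quasi-uniform designs with optimal and near-optimal uniformity constant*, J. Approx. Theory, 294 (2023).

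[16] C. A. Rogers, *Packing and Covering*, Cambridge University Press, 1964.

[17] M. Viazovska, *The sphere packing problem in dimension 8*, Ann. of Math., 185 (2017).

[18] J. R. Wilson, *Approximating k-center via farthest-first on $\delta$-covers*, arXiv:2603.13184, 2026.

[19] C. Yang, R. Duraiswami, and N. A. Gumerov, *Improved fast Gauss transform*, technical report, University of Maryland, 2003.
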